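# Exact Logarithmic Regret in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mortal bandit the best available arm changes over time, and so does the price of exploring every other arm. Existing logarithmic regret bounds charge an arm again in each epoch, or charge it for the worst possible schedule of births and deaths. We give an index algorithm, for arbitrary bounded rewards, whose finite time bound avoids both charges and can be smaller than the earlier bounds by an arbitrarily large factor. The algorithm uses no information about lifetimes, and we compute its exact leading constant. When arms only die, or when births and deaths are well separated, no consistent policy has a smaller constant, even if it is told every lifetime. For general schedules with a fixed number of arms, we characterize by linear inequalities all the constants attainable with known lifetimes. In that generality, knowing lifetimes can strictly help, and a policy that is optimal on all instances need not exist.

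## 1 INTRODUCTION

Advertisements, coupons and news stories can be shown only for a limited time. Chakrabarti et al. (2009) modeled such options as *mortal* arms, and Bnaya et al. (2013) adapted the UCB algorithm of Auer et al. (2002) to them. Tracà, Rudin and Yan (2019) proposed two algorithms, AG-L and UCB-L, that explore an arm less as its death approaches. Their logarithmic guarantee is the bound for UCB-L (their Theorem 2.3). It splits the life of each arm into epochs with the same best arm, and it pays for a complete exploration of the arm in every epoch.

Mortal bandits are a special case of sleeping bandits. For these, Kleinberg et al. (2010) proved regret $O(\log n\sum_i 1/(\mu_{(i)}-\mu_{(i+1)}))$, where $\mu_{(1)}>\mu_{(2)}>\cdots$ are the ordered means. This is tight up to a constant on the worst schedule, and Chatterjee et al. (2017) obtained a comparable result for Thompson sampling. Zheng et al. (2026) treat arms that arrive but never die, under conditions on how the gaps evolve. Their bound, like ours, prices each additional batch of pulls at the current gap. Saha and Gaillard (2021) give a schedule-dependent bound for dueling feedback. Exact constants are known for a fixed set of arms (Lai and Robbins, 1985; Burnetas and Katehakis, 1996; Honda and Takemura, 2015), and have been studied for arms that expire when a budget is spent (Combes et al., 2015). To our knowledge they were not known for a given schedule of births and deaths.

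This work determines those constants. Section 2 introduces the KL-C algorithm (KL-UCB with level clocks) and its finite time bound. Section 3 gives the matching lower bounds and describes what can be gained from known lifetimes. All proofs are in the Supplement.

## 2 AN ALGORITHM FOR REGULATING EXPLORATION AS COMPETITORS CHANGE

The game has $n$ turns and a finite set $M$ of arms. Arm $j$ is available during $L_j=\{s_j,\dots,l_j\}$. This *schedule* is fixed in advance. At turn $t$ the player sees the nonempty set $M_t$ of available arms and plays some $I_t\in M_t$. The successive rewards of arm $j$ are independent draws from an unknown distribution $\nu_j$ on $[0,1]$ with mean $\mu_j$. Other bounded ranges are handled by rescaling.

Let $i_t^*$ be the best available arm, with ties broken by index. Write $\mu_t^*$ for its mean and $\Delta_{j,t}=\mu_t^*-\mu_j$. The regret is
$$R_n=\sum_{j\in M}R^{(j)},\qquad R^{(j)}=\sum_{t\in L_j}\Delta_{j,t}\mathbf 1\{I_t=j\}.$$
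Before turn $t$, arm $j$ has been played $T_j(t-1)$ times, with empirical distribution $\hat\nu_j$ and empirical mean $\hat X_j$.

The difficulty of ruling out a mean above $x$ is measured by
$$\mathcal K(\nu,x)=\inf\{\mathrm{KL}(\nu,\nu'):\ \nu'\text{ is a distribution on }[0,1]\text{ with mean}>x\},$$
with $\inf\emptyset=\infty$. We abbreviate $k_j(h)=\mathcal K(\nu_j,\mu_j+h)$. Pinsker's inequality gives $k_j(h)\ge2h^2$ for $h\ge0$.

### 2.1 THE KL-UCB WITH LEVEL CLOCKS (KL-C) ALGORITHM

The usual confidence bound grows with the age of an arm. However, overlooking an arm of mean $x$ does no harm while something better than $x$ is being played. KL-C therefore keeps a separate clock for each level $x$. Let $V_s$ be the index of the arm played at turn $s$, and define
$$C_j(t,x)=\#\{s\in L_j:\ s<t,\ V_s<x\},\qquad \varphi(g)=\frac{e^g}{(1+g/3)^3}.$$
The function $\varphi$ is increasing on $[0,\infty)$. With $N=T_j(t-1)$, call $x\in(0,1)$ *plausible* for arm $j$ at turn $t$ if
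$$N=0,\qquad\text{or}\qquad x\le\hat X_j,\qquad\text{or}\qquad N\varphi\big(N\mathcal K(\hat\nu_j,x)\big)\le C_j(t,x).$$

> **Algorithm 1: KL-C.** At each turn $t$:
> 1. For each $j\in M_t$, let $U_j(t)$ be the supremum of its plausible levels, or $0$ if there are none.
> 2. Play an arm $I_t$ with the highest $U_j(t)$, and record $V_t=U_{I_t}(t)$.
> 3. Observe the reward and update $\hat\nu_{I_t}$.

The use of $\mathcal K$ follows Honda and Takemura (2015) and Cappé et al. (2013). Dividing the clock by $N$ goes back to Lai (1987); see also Garivier et al. (2022). Combes and Proutiere (2014) use a data-dependent clock for unimodal bandits. The new ingredient is that the clock depends on the level being tested.

The bound involves the following quantities, for $\varepsilon\in(0,1/2]$.

* $\tau_j(t,d)=\#\{s\in L_j: s\le t,\ \Delta_{j,s}\le d\}$ **is the time arm $j$ has spent within $d$ of the best arm.**
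* $q_{j,t}$ **is the number of pulls of arm $j$ that suffices at turn $t$.** With $\log_+=\max(\log,0)$,
$$q_{j,t}=\sup_{d\ge\Delta_{j,t}}\frac{\log_+\!\big(\Delta_{j,t}^2\,\tau_j(t,d)\big)}{k_j((1-\varepsilon)d)}.$$
* $E_j$ **is the number of distinct best arms** $i_t^*$ with $t\in L_j$.
* $\mathcal A$ **is the set of costly pairs** $(j,t)$, those with $t\in L_j$ and $\Delta_{j,t}>0$.
* $\delta_j=\min\{\Delta_{i,t}:(i,t)\in\mathcal A,\ j\in\{i,i_t^*\}\}$ **is the smallest gap that involves arm $j$.** Arms with no such gap are left out of the sums below.

> **Theorem 2.1.** There is a universal constant $c_0$ such that, for every schedule, all reward distributions and every $\varepsilon\in(0,1/2]$, KL-C satisfies
> $$\mathbb E[R_n]\le\sum_{j}\int_0^1\max\{q_{j,t}:(j,t)\in\mathcal A,\ \Delta_{j,t}>u\}\,du+\sum_j\frac{c_0\varepsilon^{-3}+3\log E_j}{\delta_j},\tag{1}$$
> where $\max\emptyset=0$. It also satisfies
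> $$\mathbb E[R_n]\le c_0\sum_j\frac{\log(e+|L_j|\delta_j^2)}{\delta_j}.\tag{2}$$
> If $\mathcal A$ is replaced throughout by any subset, both bounds hold for the regret incurred on the pairs in that subset.

The last sentence allows short epochs or tiny gaps to be removed and bounded trivially. The proof never uses that $L_j$ is an interval, so the theorem also covers sleeping bandits with a fixed schedule.

To read (1), let $d_1>d_2>\cdots$ be the positive gaps of arm $j$. Let $Q_i$ be the largest $q_{j,t}$ over turns with gap at least $d_i$, and put $Q_0=0$. The integral equals $\sum_i d_i(Q_i-Q_{i-1})$, so each pull is paid for once.

For comparison, the leading term of the UCB-L bound with constant life weight $\psi\equiv1$ is
$$\sum_j\sum_{\text{epochs }z}\frac{8\log(\text{age of }j\text{ at the end of }z)}{\Delta_{j,z}}.$$
The logarithmic weight suggested by Tracà et al. adds another logarithmic factor. Bound (1) improves this term in three ways:

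* The sum over epochs is replaced by a sum of increments.
* The factor $8/\Delta^2$ is replaced, as $\varepsilon\to0$, by $1/k_j(\Delta)\le1/(2\Delta^2)$.
* The age of the arm is replaced by the time during which it was competitive.

Bound (2) implies the bound of Kleinberg et al. up to a constant, since $\sum_j1/\delta_j\le2\sum_i1/(\mu_{(i)}-\mu_{(i+1)})$. No logarithmic bound can hold for AG-L. If its exploration pool consists of two permanent arms that always pay $1/2$ and $1/4$, it explores on half of the turns on average.

## 3 OPTIMAL CONSTANTS AND THE VALUE OF KNOWN LIFETIMES

From now on all means are less than $1$. A *phase* is a maximal interval of turns on which $M_t$ is constant. Phase $z$ has length $n_z$, best mean $\mu_z^*$ and gaps $\Delta_{j,z}$. Competing policies may be randomized and **may know the whole schedule**.

### 3.1 GAMES WITH ANY NUMBER OF ARMS

Consider a sequence of schedules indexed by $L\to\infty$. Each arm lives for at most $L$ turns, and its life meets the lives of at most $m$ arms, itself included, where $m$ is fixed. The horizon and the total number of arms are unrestricted.

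A policy is *consistent* if, for every finite set $\mathcal V$ of distributions and every $a>0$,
$$\max_{\boldsymbol\nu\in\mathcal V^M}\ \max_{j\in M}\ \mathbb E\sum_{t\in L_j}\Delta_{I_t,t}=o(L^a).$$
For a fixed number of arms and $L=n$, this is the usual requirement that $\mathbb E[R_n]=o(n^a)$ on every instance.

When $\Delta_{j,z}>0$, put $w_{j,z}=\log n_z/k_j(\Delta_{j,z})$. Starting from $0$ at the birth of arm $j$, define over the phases of its life
$$y_{j,z}=\begin{cases}\max(y_{j,z-1},\,w_{j,z})&\text{if }\Delta_{j,z}>0,\\ y_{j,z-1}+n_z&\text{if }\Delta_{j,z}=0,\end{cases}\qquad\quad\Lambda_j=\sum_z\Delta_{j,z}\,(y_{j,z}-y_{j,z-1}).$$
Intuitively, $y_{j,z}$ is a stock of samples. Samples are free while the arm is best. Otherwise the stock is topped up to $w_{j,z}$ at the current price.

> **Theorem 3.1.** KL-C is consistent. Fix a finite set $\mathcal V$, and for each $L$ choose distributions $\boldsymbol\nu\in\mathcal V^M$ and an arm $j$. Consider the conditions:
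>
> (A) $\mu_t^*$ never increases during $L_j$;
>
> (B) every phase in $L_j$ has length $L^{1-o(1)}$;
>
> (C) arm $j$ is never tied with another arm for best.
>
> Under any one of them, KL-C satisfies
> $$\mathbb E[R^{(j)}]=\Lambda_j+o(\log L).$$
> Under (A) or (B), every consistent policy satisfies
> $$\mathbb E[R^{(j)}]\ge\Lambda_j-o(\log L).$$

Since the arm is chosen arbitrarily, the errors are uniform and sum to $o(|M|\log L)$. Condition (A) holds whenever arms only die, whatever the death times. Condition (B) holds, for example, when births and deaths occur at fixed fractions of the horizon. In both cases, knowing lifetimes cannot improve the leading term.

Under (B) the constant is explicit. Let $d_1>\dots>d_r>0$ be the successive record low gaps of arm $j$ before it first becomes best. Then, with $1/k_j(d_0)=0$,
$$\frac{\Lambda_j}{\log L}=\sum_{i=1}^r d_i\left(\frac1{k_j(d_i)}-\frac1{k_j(d_{i-1})}\right)+o(1).$$

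**A thought experiment with a late death.** Three arms with means $3/4$, $1/2$ and $1/2-\delta$ start together, and the best one dies $n^\delta$ turns before the end. The bounds of Tracà et al. and Kleinberg et al. are both at least of order $(\log n)/\delta$. By Theorem 3.1 and Pinsker's inequality, KL-C has regret at most $(2+2+\tfrac12+o(1))\log n$ for every fixed $\delta$.

### 3.2 ALL CONSTANTS ATTAINABLE WITH KNOWN LIFETIMES

Outside (A) and (B), it may pay to explore an arm early, before a strong newcomer makes it expensive. Hou et al. (2026) study the related effect of an initial budget of free exploration. We now describe this tradeoff exactly.

Fix the arms and the sequence of available sets. Let $L=n\to\infty$, with every lifetime tending to infinity. After passing to a subsequence, we may assume that
$$\frac{\log n_z}{\log n}\to\alpha_z\in[0,1],\qquad\frac{n_z}{\log n}\to\beta_z\in[0,\infty].$$

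Given a finite set $\mathcal V$, a *plan* assigns to each $\boldsymbol\nu\in\mathcal V^M$ numbers $p_{j,z}(\boldsymbol\nu)\in[0,\infty]$. They vanish when $j$ is unavailable in phase $z$, and they satisfy:

* **(P1)** $\sum_jp_{j,z}\le\beta_z$.
* **(P2)** $\sum_{z'\le z}p_{j,z'}\ge\alpha_z/k_j(\Delta_{j,z})$ whenever $j$ is available in phase $z$ and $\Delta_{j,z}>0$.
* **(P3)** $p_{j,z}(\boldsymbol\nu)$ depends only on the distributions of the arms born by phase $z$.

The *cost* of the plan on $\boldsymbol\nu$ is $\sum_{j,z}\Delta_{j,z}p_{j,z}$, with $0\cdot\infty=0$. Condition (P2) is an information constraint of the kind used by Graves and Lai (1997). Condition (P3) couples different instances.

> **Theorem 3.2.**
>
> (a) Let $\mathcal V$ be finite and $c:\mathcal V^M\to[0,\infty)$. Some consistent policy satisfies $\limsup\mathbb E_{\boldsymbol\nu}[R_n]/\log n\le c(\boldsymbol\nu)$ for all $\boldsymbol\nu\in\mathcal V^M$ if and only if some plan has cost at most $c(\boldsymbol\nu)$ for all $\boldsymbol\nu\in\mathcal V^M$.
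>
> (b) Fix an instance with distinct means. Suppose that, at the end of every phase, the expected regret of a consistent policy exceeds that of KL-C by at most $o(\log n)$. Then the two differ by $o(\log n)$ at the end of every phase.

By (b), a consistent policy that sees neither the future schedule nor the horizon can beat KL-C on one game only by losing to it on a truncation of that game. With known lifetimes the situation changes. In both examples below $\mu_1>\mu_2$, and the first phase lasts $\log^2n$ turns, so that $\alpha_1=0$ and $\beta_1=\infty$.

**A thought experiment in which lifetimes help.** Let the available sets be $\{1,2\}$, $\{1,2,3\}$, $\{1,2\}$, the last two for about $n/2$ turns each. Take $p_{1,1}=\infty$ and $p_{2,1}=1/\mathcal K(\nu_2,\mu_1)$, and give arm 3 what (P2) requires.

If $\mu_3<\mu_1$, this plan costs the same as KL-C. If $\mu_3>\mu_1$, it costs less by $(\mu_3-\mu_1)/\mathcal K(\nu_2,\mu_3)$. The gain comes from exploring a long-lived arm sooner.

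**A thought experiment with no optimal policy.** Now let the available sets be $\{1,2\}$ and $\{1,2,3\}$, with $\mu_3>\mu_1$. The cheapest plan with $p_{2,1}=p$ costs
$$(\mu_1-\mu_2)\,p+(\mu_3-\mu_2)\big(1/\mathcal K(\nu_2,\mu_3)-p\big)_+.$$
The unique minimizer is $p=1/\mathcal K(\nu_2,\mu_3)$, but (P3) forbids $p$ to depend on $\mu_3$. Hence no consistent policy is optimal for two different values of $\mu_3$ at once. The lower bound of Theorem 3.1 therefore needs some condition such as (A) or (B).

## 4 CONCLUSIONS

Exploration in a mortal bandit should be regulated by how long an arm has been competitive. Doing so gives a finite time bound that pays for each pull once, and it gives the optimal constant when arms only die or when phases are long. On other schedules, the plans of Theorem 3.2 describe everything that known lifetimes can add to first order. We have not optimized the constant $c_0$, which is large, and the asymptotic results keep the reward distributions in a fixed finite set.

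# Supplement

## A The regret bound of the KL-C algorithm

We prove Theorem 2.1 using two deviation bounds, Propositions 1 and 2 of Supplement D. As in Lattimore (2016), we bound the expected duration of each kind of estimation error. Put $\eta=\varepsilon/4\le1/8$.

**First step: The winning index is rarely far below an available mean.**

For $y>0$, let $D_i(y)=\#\{t\in L_i:V_t<\mu_i-y\}$. We claim that
$$\mathbb E[D_i(y)]\le1800/y^2.\tag{3}$$
Put $x=\mu_i-y$. If $x\le0$ there is nothing to prove. Otherwise, at each counted turn we have $U_i(t)\le V_t<x$, so $x$ is not plausible for arm $i$. Hence $C_i(t,x)<Z$, where $Z$ is the variable of Proposition 1 for the rewards of arm $i$.

Each counted turn increases $C_i(\cdot,x)$ by one. Thus $D_i(y)\le Z+1$, and (3) follows.

Now let $B_j(y)=\#\{t\in L_j:V_t<\mu_t^*-y\}$. Summing (3) over the best arms seen during $L_j$ gives
$$\mathbb E[B_j(y)]\le1800E_j/y^2.\tag{4}$$

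**Second step: A bound on the number of earlier pulls.**

Call a pull of arm $j$ at turn $t$, with $\Delta_{j,t}>0$, *low* if $V_t<\mu_t^*-\eta\Delta_{j,t}/2$. Let $S_j(\cdot)$ be the variable of Proposition 2 for arm $j$, and define
$$W_j(u)=\frac{12}{\eta^2u^2}+S_j((1-\eta)u)+\frac{8}{7u^2}\log\big(1+u^2B_j(\eta u)\big).$$
We claim that every pull that is not low and has $\Delta_{j,t}\ge u>0$ satisfies
$$T_j(t-1)\le q_{j,t}+W_j(u).\tag{5}$$

Write $N=T_j(t-1)$ and $\Delta=\Delta_{j,t}$. We may assume that $N$ exceeds the sum of the first two terms of $W_j(u)$. Since $U_j(t)=V_t>\mu_j+(1-\eta)\Delta$, some level $x=\mu_j+(1-\eta)d$ with $d>\Delta$ is plausible. Proposition 2 gives
$$\mathcal K(\hat\nu_j,x)\ge\kappa:=(1-\eta)\,k_j((1-\eta)^2d)\ge2(1-\eta)^5d^2\ge u^2.$$
In particular $x>\hat X_j$, so plausibility implies $N\varphi(N\kappa)\le C_j(t,x)$.

Consider a turn $s$ counted in $C_j(t,x)$. Either $\Delta_{j,s}\le d$, or else $V_s<x<\mu_s^*-\eta d\le\mu_s^*-\eta u$. Therefore
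$$N\varphi(N\kappa)\le\tau_j(t,d)+B_j(\eta u).$$

Put $g=N\kappa\ge12/\eta^2$. Then $e^{\eta g}\ge(\eta g)^6/720\ge2g^3\ge2(1+g/3)^3$, so $\varphi(g)\ge2e^{(1-\eta)g}$. Since also $1/N\le u^2$, we obtain
$$(1-\eta)N\kappa\le\log\max\{u^2\tau_j(t,d),\ u^2B_j(\eta u)\}.$$

By (11) in Supplement D,
$$(1-\eta)\kappa\ge k_j((1-\eta)^4d)\ge k_j((1-\varepsilon)d).$$
If the first entry attains the maximum, this gives $N\le q_{j,t}$. If the second does, then $(1-\eta)\kappa\ge7u^2/8$ shows that $N$ is at most the third term of $W_j(u)$. This proves (5).

By Proposition 2, (4) and Jensen's inequality, there is a universal $c_1$ such that
$$\mathbb E[W_j(u)]+1\le\frac{c_1\eta^{-3}+\frac87\log E_j}{u^2}\qquad(0<u\le1).\tag{6}$$

**Third step: Integration over the gaps.**

The regret on $\mathcal A$, or on any subset used in its place, equals
$$\int_0^1\#\{t:(I_t,t)\in\mathcal A,\ \Delta_{I_t,t}>u\}\,du.$$
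Fix $u$ and write $u_j=\max(u,\delta_j)$. Among the counted pulls, at most $D_i(\eta u_i/2)$ are low pulls made while $i_t^*=i$.

The other counted pulls of arm $j$ have distinct values of $T_j(t-1)$. By (5), their number is at most
$$\max\{q_{j,t}:(j,t)\in\mathcal A,\ \Delta_{j,t}>u\}+W_j(u_j)+1.$$
Take expectations, apply (3) and (6), and use $\int_0^1u_j^{-2}du\le2/\delta_j$. This gives (1).

**Fourth step: The simplified bound.**

Take $\varepsilon=1/2$ and let $F_j(u)=u^{-2}\log(1+|L_j|u^2)$, which is decreasing in $u$. For $\Delta_{j,t}\ge u_j$, Pinsker's inequality gives $q_{j,t}\le2F_j(u_j)$. Since $B_j\le|L_j|$, the third term of $W_j(u_j)$ is at most $\frac87F_j(u_j)$. Integration by parts gives
$$\int_0^1F_j(u_j)\,du\le\frac{2\log(1+|L_j|\delta_j^2)+2}{\delta_j}.$$
Repeating the third step with these estimates proves (2). ∎

**Remark on forced pulls.** Suppose that on some turns we override the algorithm, record the reward, and set $V_t=1$. Such turns are never counted in $C_j$, $D_i$ or $B_j$. Hence (3), (4) and (6) still hold, and (5) holds for the pulls that are not forced.

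## B The optimal constant

We prove Theorem 3.1. Write $X\lesssim Y$ if $\mathbb E(X-Y)_+=o(\log L)$, and $X\approx Y$ if this holds in both directions. All estimates are uniform over the instance in $\mathcal V^M$, the arm and the phase.

Let $N_{j,z}$ be the number of pulls of arm $j$ by the end of phase $z$. Each life contains at most $2m$ phases. Let $\delta$ be the smallest positive difference of two means in $\mathcal V$; if there is none, the regret is zero. Put $A=1/(2\delta^2)$ and $H=A\log L$, so that $w_{j,z}\le A\log n_z\le H$.

**First step: Every consistent policy must explore.**

Let $x<1$ range over a fixed finite set. We claim that if $j$ is available in phase $z$, $x\ge\mu_z^*$ and $x>\mu_j$, then
$$\frac{\log n_z}{\mathcal K(\nu_j,x)}\lesssim N_{j,z}.\tag{7}$$
We use the change of measure of Lai and Robbins (1985).

There are finitely many pairs $(\nu_j,x)$, so fix one and put $\kappa=\mathcal K(\nu_j,x)$. Fix $a>0$. Choose $\nu'$ with mean $x+\rho>x$ and $\kappa'=\mathrm{KL}(\nu_j,\nu')\le(1+a)\kappa$. The mean of $\nu'$ is below $1$ because $\kappa'$ is finite. Put
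$$r=\frac{\log n_z-4a\log L}{\kappa'}.$$
We show that $\mathbb P(N_{j,z}<r)\to0$. We may assume $r>0$. Then $n_z\ge L^{4a}$, and so $r\le n_z/2$ for large $L$.

Let $\mathbb P'$ be the law of the game when $\nu'$ replaces $\nu_j$. In that game, the event $N_{j,z}<r$ entails regret at least $\rho n_z/2$ during phase $z$. Consistency for $\mathcal V\cup\{\nu'\}$ therefore gives $\mathbb P'(N_{j,z}<r)\le L^a/n_z$ for large $L$.

Let $\Gamma_s$ be the sum of $\log(d\nu_j/d\nu')$ over the first $s$ rewards of arm $j$. Up to the end of phase $z$, we have $d\mathbb P/d\mathbb P'=\exp(\Gamma_{N_{j,z}})$. Hence
$$\mathbb P(N_{j,z}<r)\le e^{r\kappa'+2a\log L}\,\frac{L^a}{n_z}+\mathbb P\Big(\max_{s\le(\log L)/\kappa}(\Gamma_s-s\kappa')>2a\log L\Big).$$
The first term equals $L^{-a}$. The second tends to zero by the strong law of large numbers.

Finally, $(\log n_z)/\kappa-r\le5a(\log L)/\kappa$. Letting $a\to0$ proves (7).

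**Second step: KL-C explores no more than it must.**

In this step we allow $O(\log L)$ forced pulls during each life. By (4), (5) and (6), each arm is pulled with a positive gap $O(\log L)$ times in expectation. Each life meets at most $m$ arms, so the policy is consistent and (7) applies to it.

Suppose $\Delta_{j,z}>0$. We claim that
$$\mathbb E\,\#\{\text{unforced pulls of }j\text{ in phase }z\text{ with }T_j(t-1)\ge w_{j,z}\}=o(\log L).\tag{8}$$

Let $z'$ range over the phases of $L_j$ up to $z$, and put
$$\bar w=\max_{z'\le z}\frac{\log n_{z'}}{k_j(\max(\Delta_{j,z'},\Delta_{j,z}))}.$$
Applying (7) to each $z'<z$ with $x=\max(\mu_{z'}^*,\mu_z^*)$ gives $\bar w\lesssim\max(w_{j,z},N_{j,z-1})$.

For $t$ in phase $z$ and $d\ge\Delta_{j,z}$, we have $\tau_j(t,d)\le2m\,n_{z'}$ for some $z'\le z$ with $\Delta_{j,z'}\le d$. By continuity of $k_j$, it follows that
$$q_{j,t}\le\bar w+\gamma(\varepsilon)\log L+O(1),$$
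where $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$.

By (5), the pulls counted in (8) that are not low have distinct values of $T_j(t-1)$ between
$$\max(w_{j,z},N_{j,z-1})\qquad\text{and}\qquad\bar w+\gamma(\varepsilon)\log L+O(1)+W_j(\delta).$$
The low pulls number at most $B_j(\eta\delta/2)$. For fixed $\varepsilon$, both $W_j(\delta)$ and $B_j(\eta\delta/2)$ have bounded expectation, because $E_j\le m$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves (8).

Without forced pulls, (7) and (8) together give
$$N_{j,z}-N_{j,z-1}\approx(w_{j,z}-N_{j,z-1})_+\qquad\text{whenever }\Delta_{j,z}>0.\tag{9}$$

**Third step: The regret of KL-C.**

We show by induction on $z$ that $\min(N_{j,z},H)\approx\min(y_{j,z},H)$.

Suppose first that $\Delta_{j,z}>0$. Since $w_{j,z}\le H$, the induction step follows from (9). Moreover,
$$N_{j,z}-N_{j,z-1}\approx(w_{j,z}-y_{j,z-1})_+=y_{j,z}-y_{j,z-1}.\tag{10}$$

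Suppose next that $j$ is the only best arm in phase $z$. Then $N_{j,z}=N_{j,z-1}+n_z-O_z$, where $O_z$ counts the pulls of other arms in that phase. By (9), $O_z\lesssim mA\log n_z$. If $n_z\ge(m+1)H$, both minima are $\approx H$. Otherwise $\log n_z=o(\log L)$, so $O_z\approx0$ and the induction step again follows.

It remains to treat ties. Under (C) there are none. Under (A), an arm that is best stays best, so we can stop the induction there. Under (B), choose a fixed $x>\mu_j$ with $\mathcal K(\nu_j,x)\le1/A$. Then (7) gives $H\lesssim N_{j,z}$. Also $y_{j,z}\ge n_z\ge H$ for large $L$, so both minima are $\approx H$.

Multiplying (10) by $\Delta_{j,z}$ and summing gives $\mathbb E[R^{(j)}]=\Lambda_j+o(\log L)$.

**Fourth step: The lower bound.**

Number as $1,\dots,r$ the phases of $L_j$ that precede the first one with zero gap. Put $\Delta_z^-=\min_{z'\le z}\Delta_{j,z'}$ for $z\le r$, and $\Delta_{r+1}^-=0$. For a consistent policy, (7) gives $y_{j,z}\lesssim N_{j,z}$ for $z\le r$. Summing by parts twice,
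$$R^{(j)}\ge\sum_{z\le r}(\Delta_z^--\Delta_{z+1}^-)N_{j,z}\gtrsim\sum_{z\le r}(\Delta_z^--\Delta_{z+1}^-)y_{j,z}=\sum_{z\le r}\Delta_z^-(y_{j,z}-y_{j,z-1}).$$

Under (A), the last sum equals $\Lambda_j$.

Under (B), if $\Delta_{j,z}>\Delta_z^-$, then some earlier phase $z'$ has $w_{j,z'}\ge w_{j,z}-o(\log L)$. Thus $y_{j,z}-y_{j,z-1}=o(\log L)$. After phase $r$ we have $y_{j,z}\ge H$ for large $L$, so the later phases contribute nothing to $\Lambda_j$. The last sum is therefore $\Lambda_j-o(\log L)$. ∎

## C The constants attainable with known lifetimes

We prove Theorem 3.2, keeping the notation of Supplement B.

**First step: Every consistent policy yields a plan.**

Choose a subsequence along which the finitely many limits
$$p_{j,z}(\boldsymbol\nu)=\lim\frac{\mathbb E_{\boldsymbol\nu}[N_{j,z}-N_{j,z-1}]}{\log n}\in[0,\infty]$$
all exist. Condition (P1) holds because phase $z$ has $n_z$ turns, and (P2) follows from (7). Condition (P3) holds because unborn arms do not affect the law of the play. The cost of this plan is at most $\limsup\mathbb E_{\boldsymbol\nu}[R_n]/\log n$.

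**Second step: Every plan yields a consistent policy.**

Replace each $p_{j,z}$ by $\min(p_{j,z},A)$. This preserves (P1)–(P3) and does not increase the cost. Choose integers $h_n\to\infty$ with $h_n=o(\log n)$ and $|M|h_n\le\min_j|L_j|$. Run KL-C with two kinds of forced pulls.

1. Whenever an available arm has fewer than $h_n$ pulls, play such an arm. Every arm reaches $h_n$ pulls within $|M|h_n$ turns of its birth. Estimate its distribution by the element $\tilde\nu_j\in\mathcal V$ closest to these samples in Kolmogorov distance.
2. In each phase with $\beta_z>0$, after its first $|M|h_n$ turns, play each available arm $\lceil p_{j,z}(\tilde{\boldsymbol\nu})\log n\rceil$ times, or until the phase ends. By (P3), this uses only estimates that are already known. By (P1), at most $o(\log n)$ of these pulls fail to fit.

There are $O(\log n)$ forced pulls on every instance, so the policy is consistent and satisfies (8).

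Fix $\boldsymbol\nu\in\mathcal V^M$. By the Glivenko–Cantelli theorem, all estimates are correct with probability $1-o(1)$. The expected regret of the forced pulls is therefore at most $(c(\boldsymbol\nu)+o(1))\log n$. Phases with $\beta_z=0$, and the first $|M|h_n$ turns of the other phases, contribute $o(\log n)$.

Consider the remaining unforced pulls of an arm with $\Delta_{j,z}>0$. If the estimates are correct, (P2) shows that the arm has at least $w_{j,z}-o(\log n)$ pulls after the forced block. Hence only $o(\log n)$ unforced pulls occur with $T_j(t-1)<w_{j,z}$. If some estimate is wrong, at most $H+1$ such pulls occur. All other unforced pulls are covered by (8). This proves (a).

**Third step: KL-C cannot be improved at all times.**

Fix an instance with distinct means. Let $\bar y_{j,z}=\lim y_{j,z}/\log n\in[0,\infty]$. For $\Delta_{j,z}>0$, put
$$p^\circ_{j,z}=\big(\alpha_z/k_j(\Delta_{j,z})-\bar y_{j,z-1}\big)_+.$$
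By (10), these are the normalized numbers of costly pulls made by KL-C.

Take any subsequential limit $p$ for the competing policy, as in the first step. Suppose that $p=p^\circ$ on all pairs with positive gap before phase $z$. Using (P1) for the pairs with zero gap, we get $\sum_{z'<z}p_{j,z'}\le\bar y_{j,z-1}$. Then (P2) gives $p_{j,z}\ge p^\circ_{j,z}$ whenever $\Delta_{j,z}>0$.

The hypothesis on the regret at the end of phase $z$ forces equality in each of these inequalities. By induction, every subsequential limit agrees with $p^\circ$ on all pairs with positive gap. This proves (b). ∎

## D Useful results

Let $\nu$ be a distribution on $[0,1]$ with mean $\mu$. We use two published facts (Honda and Takemura, 2015; both are proved in Garivier et al., 2022). For $x\in(0,1)$,
$$\mathcal K(\nu,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_\nu\log\big(1+\lambda(x-X)\big).$$
For $\mu<x<1$, with $\mathrm{kl}$ the Bernoulli divergence,
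$$\mathcal K(\nu,x)\ge\mathrm{kl}(\mu,x)\ge2(x-\mu)^2.$$
By the first formula and Jensen's inequality, $\mathcal K(\nu,x)=0$ for $x\le\mu$.

For $\mu<1$, put $k(h)=\mathcal K(\nu,\mu+h)$. This function is nondecreasing, and it is convex because KL is. Mixing $\nu$ with a point mass at $1$ shows that $k$ is finite on $[0,1-\mu)$ and that $k(0)=0$. Hence $k$ is continuous on that interval, and
$$k(\theta h)\le\theta k(h)\qquad(0\le\theta\le1).\tag{11}$$

Below, $X_1,X_2,\dots$ are independent draws from $\nu$. The first $s$ of them have empirical distribution $\hat\nu_s$ and mean $\hat\mu_s$.

> **Proposition 1.** Let $y>0$ and $x=\mu-y>0$. Put $G_s=s\mathcal K(\hat\nu_s,x)$ and
> $$Z=\sup\{s\varphi(G_s):s\ge1,\ \hat\mu_s<x\},$$
> with $\sup\emptyset=0$. Then $\mathbb E[Z]\le1790/y^2$.

*Proof.* We use a mixture of supermartingales, as Agrawal et al. (2021) do for $\mathcal K$, with a mixing density adapted to $y$. Let
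$$g_s(\lambda)=\sum_{i\le s}\log(1+\lambda(x-X_i)),\qquad\pi(\lambda)=\frac{y}{32\lambda^2}e^{-y/(32\lambda)}.$$
The function $\pi$ is a probability density on $(0,\infty)$. Since $\mathbb E[1+\lambda(x-X)]=1-\lambda y\le e^{-\lambda y}$, the process
$$\Pi_s=\int_0^{1/(1-x)}e^{g_s(\lambda)+s\lambda y}\,\pi(\lambda)\,d\lambda$$
is a nonnegative supermartingale with $\Pi_0\le1$.

Suppose that $G_s\ge2$, and let $\lambda_s$ maximize $g_s$, so that $g_s(\lambda_s)=G_s$. We claim that $s\lambda_s^2\ge1/4$. This is clear if $\lambda_s\ge1/2$. Otherwise $g_s'(\lambda_s)=0$ and $|g_s''|\le4s$ on $[0,1/2]$, which gives $2\le G_s\le2s\lambda_s^2$.

For $\lambda\in[(1-1/G_s)\lambda_s,\lambda_s]$, concavity gives $g_s(\lambda)\ge G_s-1$. On this interval $s\lambda^2\ge1/16$, so
$$e^{s\lambda y}=e^{s\lambda y/2}\,e^{s\lambda y/2}\ge\frac{e\,s\lambda y}{2}\,e^{y/(32\lambda)}.$$
The integrand of $\Pi_s$ is thus at least $sy^2e^{G_s}/(64\lambda_s)$ on an interval of length $\lambda_s/G_s$. Therefore
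$$\Pi_s\ge\frac{sy^2e^{G_s}}{64G_s}\ge\frac{y^2\,s\varphi(G_s)\,G_s^2}{1728}.\tag{12}$$

Let $v\ge e^4$. If $y^2Z>v$, then some $s$ has $\hat\mu_s<x$ and $y^2s\varphi(G_s)>v$. There are two cases.

* If $sy^2\ge\sqrt v$, then Hoeffding's supermartingale $\exp(4ys(\mu-\hat\mu_s)-2sy^2)$ reaches $e^{2\sqrt v}$.
* If $sy^2<\sqrt v$, then $\varphi(G_s)>\sqrt v$, so $G_s\ge\frac12\log v\ge2$. By (12), $\Pi_s\ge v\log^2v/6912$.

Ville's maximal inequality gives
$$\mathbb P(y^2Z>v)\le e^{-2\sqrt v}+\frac{6912}{v\log^2v}.$$
Integrating, $y^2\mathbb E[Z]\le e^4+1+1728<1790$. ∎

> **Proposition 2.** Let $\eta\in(0,1)$ and $u>0$. There is a random variable $S(u)\ge0$ with $\mathbb E[S(u)]\le5/(\eta^3u^2)$ such that, for all $s>S(u)$ and all $h\in[u,1-\mu)$,
> $$\mathcal K(\hat\nu_s,\mu+h)\ge(1-\eta)\,k((1-\eta)h).$$

*Proof.* First fix $h\in(0,1-\mu)$. Put $x=\mu+h$, $\kappa=k(h)$ and $\omega=\log\frac1{1-x}$. Let $\lambda$ attain the maximum in the formula for $\mathcal K(\nu,x)$, and let $Y=\log(1+\lambda(x-X))$. Then $\mathbb E Y=\kappa$ and $Y\le\omega$.

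Comparing $\lambda$ with $(1-r)\lambda$ gives $\mathbb E\log(1+r(e^{-Y}-1))\le0$. Divide by $r$ and let $r\downarrow0$. Monotone convergence yields $\mathbb E e^{-Y}\le1$. Hence $f(v)=e^{-v}-1+v$ satisfies $\mathbb E f(Y)\le\kappa$.

Put $b=1+\omega/2$. For $\theta\in[0,1]$ and $v\le\omega$, we have $f(\theta v)\le\theta^2bf(v)$. For $v\le0$ this follows from the power series of $f$. For $v\ge0$ it follows from $v^2/(2+v)\le f(v)\le v^2/2$. With $\theta=\eta/(2b)$, we obtain
$$\mathbb E e^{-\theta Y}\le1-\theta\kappa+\theta^2b\kappa\le e^{-\theta\kappa(1-\eta/2)}.$$

Let $S_h$ be the last $s$ with $\mathcal K(\hat\nu_s,x)<(1-\eta)\kappa$, or $0$ if there is none. At any such $s$ we have $\sum_{i\le s}Y_i<s(1-\eta)\kappa$. Ville's inequality, applied to $\exp(-\theta\sum_{i\le s}Y_i+s\theta\kappa(1-\eta/2))$, gives $\mathbb P(S_h\ge s)\le e^{-s\theta\kappa\eta/2}$. Summing over $s\ge1$,
$$\mathbb E[S_h]\le\frac{4b}{\eta^2\kappa}.$$

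To remove $\omega$, note that
$$\kappa\ge\mathrm{kl}(\mu,x)=\int_\mu^x\frac{v-\mu}{v(1-v)}\,dv\ge h^2\int_0^1\frac{1-r}{1-x+r}\,dr\ge h^2(\omega-1).$$
Together with $\kappa\ge2h^2$, this gives $b/\kappa\le5/(4h^2)$. Thus $\mathbb E[S_h]\le5/(\eta^2h^2)$.

Finally, let $S(u)$ be the sum of $S_{h_i}$ over the points $h_i=u(1-\eta)^{-i}<1-\mu$, $i\ge0$. Summing the geometric series bounds $\mathbb E[S(u)]$ by $5/(\eta^3u^2)$. Every $h\in[u,1-\mu)$ has some $h_i\in[(1-\eta)h,h]$, and monotonicity of $\mathcal K$ completes the proof. ∎

## E Notation summary

* $L_j$, $M_t$: life of arm $j$, and arms available at turn $t$.
* $\Delta_{j,t}$, $\Delta_{j,z}$: gap of arm $j$ at turn $t$, and in phase $z$.
* $k_j(h)$: the divergence $\mathcal K(\nu_j,\mu_j+h)$.
* $U_j(t)$, $V_t$, $C_j(t,x)$: index, winning index and level clock.
* $T_j(t-1)$, $N_{j,z}$: pulls of arm $j$ before turn $t$, and by the end of phase $z$.
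* $n_z$, $w_{j,z}$, $y_{j,z}$: phase length, required samples and stock of samples.
* $\Lambda_j$: leading term of the regret of KL-C on arm $j$.
* $p_{j,z}$: planned pulls of arm $j$ in phase $z$, in units of $\log n$.
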